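\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Nearly Tight Bounds for Finding Hamiltonian Cycles of Random Graphs in the $k$-Machine Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to polylogarithmic factors, the number of rounds needed to find a Hamiltonian cycle of $G(n,p)$ in the $k$-machine model. In this model the nodes are spread at random over $k$ machines, local computation is free, and each machine must learn the cycle edges at its own nodes. Let $\Lambda=(n/k^2)e^{-np/k}$. For all $p\ge 160\ln n/n$ and $2\le k\le n$, we show that $\tilde O(1+\Lambda)$ rounds suffice with high probability, and that $\Omega(\Lambda/\log^2 n)-1$ rounds are necessary for success probability $1/2$. Splitting the graph into parts of size $\Theta(\log n/p)$, as Chatterjee, Fathi, Pandurangan and Pham do, is therefore close to a barrier for all algorithms: when $\Lambda$ is polynomially large, so is the running time. The lower bound holds even for finding a 2-factor. It also applies to the length of advice from an oracle that sees the whole graph.
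\end{abstract}

\section{Introduction}

A Hamiltonian cycle (HC) visits every node of a graph once. Finding one is NP-hard in general. In the random graph $G(n,p)$ with $p\ge c\ln n/n$ and $c$ a large constant, however, one can be found with high probability (whp)\footnote{That is, with probability $1-n^{-\Omega(1)}$. The notations $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ suppress $\mathrm{polylog}(n)$ factors. Throughout, $n$ exceeds a sufficiently large absolute constant.} in nearly linear sequential time \cite{AV}. This paper asks how much communication the task needs when the graph is spread over several computers.

Chatterjee, Fathi, Pandurangan and Pham \cite{CFPP} gave a CONGEST algorithm that takes $\tilde O(1/p)$ rounds. It divides the nodes at random into parts of size $\Theta(\log n/p)$, finds an HC in each part, and joins these cycles. They proposed the $k$-machine model \cite{KNPR} as an application. They also asked for non-trivial lower bounds on random graphs, and conjectured that their running time is essentially optimal.

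In CONGEST the conjecture is false. Turau \cite{Turau} needs only $O(\log n)$ rounds for $p\ge(\log n)^{3/2}/\sqrt n$, and Ghaffari and Li \cite{GL} obtain $2^{O(\sqrt{\log n})}$ rounds at logarithmic degree. Sparsifying the graph and applying the Conversion Theorem of \cite{KNPR} to the latter result gives $(1+n/k^2)2^{O(\sqrt{\log n})}$ rounds on $k$ machines. We know of no earlier lower bound for this problem in the $k$-machine model.

We show that $1/p$ is nevertheless the critical scale for the \emph{size of the parts}. Put
\[
\lambda=\frac{np}{k},\qquad \Lambda=\frac{n}{k^2}\,e^{-\lambda}.
\]
Thus $\lambda$ is about the expected number of neighbors that a node has on one machine. Our results are as follows.

\begin{itemize}
\item Every $k$-machine algorithm with success probability at least $1/2$ needs $\Omega(\Lambda/\log^2n)-1$ rounds (Corollary~\ref{cor:rounds}). More generally, for any fixed partition into $k$ parts of size at most $s$, an oracle that sees the graph must announce $\Omega(n(1-p)^s/\log n)-O(k)$ bits before the machines can output an HC without further communication (Theorem~\ref{thm:silent} and Corollary~\ref{cor:rounds}).
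\item If $\lambda$ is below a small constant, $\Omega(n/(k^2\log^4n))-1$ rounds are needed even when each cycle edge only has to be output by \emph{some} machine (Theorem~\ref{thm:relaxed}).
\item For all $p\ge160\ln n/n$ and $2\le k\le n$, an HC can be found whp in $\tilde O(1+\Lambda)$ rounds (Theorem~\ref{thm:upper}). In particular, the constant in the exponent of $e^{-\lambda}$ is exact.
\end{itemize}

The running time is far from monotone in $k$. Take $p=c\ln n/n^{\delta}$, as in \cite{CFPP}, with constants $c\ge160$ and $1/2<\delta\le1$. For $2\le k\le np/\ln n$, polylogarithmically many rounds suffice. For $k=\lceil np\rceil$, which is only a logarithmic factor more machines, the complexity is $\tilde\Theta(n^{2\delta-1})$.

Section~\ref{sec:lower} proves the lower bounds and Section~\ref{sec:upper} gives the algorithms. Section~\ref{sec:conc} lists open questions.

\subsection{Distributed Computing Model}

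The input is $G\sim G(n,p)$ on $V=\{1,\dots,n\}$. Every node is given a uniformly random \emph{home} among $k$ machines, independently of the other nodes and of $G$. The resulting partition $V_1,\dots,V_k$ is public. Machine $i$ initially knows all edges with an end in $V_i$, so an edge between two parts is known to two machines.

Computation is synchronous. In a round, each machine may send $B=\Theta(\log n)$ bits to each other machine. Local computation is free, and one of our algorithms uses exhaustive local search. At the end, each machine outputs the cycle edges incident to its nodes. This is the output convention of both \cite{CFPP} and \cite{KNPR}. Probabilities are over the graph, the partition and the coins. The lower bounds allow shared coins, and the algorithms use only private ones.

A \emph{2-factor} is a spanning subgraph with all degrees two. For a node set $X$ in a graph, $N(X)$ is the set of nodes outside $X$ with a neighbor in $X$.

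\subsection{Other Related Work}

Klauck et al.\ \cite{KNPR} proved $k$-machine lower bounds for spanning trees and connectivity on specially constructed graphs. Pandurangan, Robinson and Scquizzato \cite{PRS} gave a general method, which applies to triangle enumeration in $G(n,1/2)$. It bounds the information that a machine's output reveals about input that the machine does not hold. In our problem a machine outputs only edges that it already holds.

Multiparty lower bounds for matching and other problems are known when the \emph{edges} of a hard graph are partitioned \cite{HRVZ,KRZ}. For worst-case graphs, Hamiltonicity needs $\tilde\Omega(n^2)$ CONGEST rounds \cite{BCDELP}.

The factor $e^{-\lambda}$ has a combinatorial counterpart. Over a wide range of $\lambda$, the number of edges that must be added to $G(s,\lambda/s)$ to make it Hamiltonian is of order $s\lambda e^{-\lambda}$ \cite{AA}. This concerns only the edges inside one part. Our lower bound shows that using the far more numerous edges between parts does not improve the exponent.

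\section{The Lower Bound}\label{sec:lower}

\subsection{High-Level Description}

A \emph{silent strategy} lets each machine compute its output as a deterministic function of its own input. Fixing the coins and the transcript of an algorithm gives a silent strategy. It is therefore enough to show that silent strategies succeed with exponentially small probability.

The intuition is as follows. Machines $i$ and $j$ must agree on the cycle edges between their parts, so these edges should depend only on the bipartite graph that both see. The choices made by machine $i$ with different partners are then independent. But the degrees that they give to a node have a prescribed sum, and independent variables with a fixed sum are constant. So each node is told in advance in which parts to find its cycle neighbors. With probability about $e^{-\lambda}$ it has no neighbor in such a part.

To use this intuition we must condition on success, which creates dependencies between the machines. We control them by revealing the inputs of a random set of machines. This adapts the pinning, or correlation rounding, technique of Montanari \cite{Montanari} and of Raghavendra and Tan \cite{RT} to overlapping inputs. We then need a quantitative statement about independent vectors with a prescribed sum. For this we prove a variant of the convolution inequalities of Kane and Tao \cite{KT} and Ivanisvili \cite{Iv}, using their induction on coordinates. The variant allows a deficit in the sum, which a machine may fill with edges inside its own part.

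\subsection{Analysis}

\begin{theorem}\label{thm:silent}
Fix a partition of $V$ into $k\le n$ parts of size at most $s$, and let $\theta=(1-p)^s$. For every silent strategy, the probability that there is a 2-factor of $G$ of which each machine outputs exactly the edges incident to its nodes is at most
\[
\exp\Big(k-\frac{\theta n}{15000\ln n}\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:rounds}
(a) If an oracle that sees $G$ first announces one of $M$ possible strings, the success probability is at most $M$ times this bound.

(b) For every $p$ and $2\le k\le n$, a $k$-machine algorithm that finds an HC, or any 2-factor, of $G(n,p)$ with probability at least $1/2$ needs $\Omega(\Lambda/\log^2n)-1$ rounds.
\end{corollary}

We may assume $0<p<1$. The first three lemmas concern a single machine with independent partners. The fourth measures how far the partners are from being independent.

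\textbf{A single machine.} Let $\Omega$ be a finite set and $0<\beta<1$. Call $\kappa:\Omega^\ell\to[0,1]$ \emph{$(\beta,M)$-bounded} if
\[
\sum_z\kappa(z)P(z)^{1-\beta}\le M
\]
for every product distribution $P$ on $\Omega^\ell$.

\begin{lemma}\label{lem:tensor}
Let $Z_1,\dots,Z_\ell$ be independent random elements of $\Omega^U$ with joint law $Q$. If $\kappa_v$ is $(\beta,M)$-bounded for each $v\in U$, then
\[
\sum_zQ(z)^{1-\beta}\prod_{v\in U}\kappa_v\big(z_1(v),\dots,z_\ell(v)\big)\le M^{|U|}.
\]
\end{lemma}
\begin{proof}
Use induction on $|U|$, the empty case being trivial. For $v\in U$, the vector $\xi=(Z_j(v))_j$ has a product law $P$. Given $\xi$, the $Z_j$ remain independent. Write $Q(z)=P(\xi)Q(z\mid\xi)$ and sum over the other coordinates first. The result is at most $M^{|U|-1}\sum_\xi\kappa_v(\xi)P(\xi)^{1-\beta}\le M^{|U|}$.
\end{proof}

For $x\in[0,1]$ and $0<\beta\le1/(100\ln n)$ we have
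\begin{align}
x^{1-\beta}-x&\le\beta(1-x),\label{eq:big}\\
x^{1-\beta}-x&\le20\beta x\ln n+n^{-5}.\label{eq:small}
\end{align}
The first is the weighted AM--GM inequality. For the second, $x\ge n^{-10}$ gives $x^{-\beta}\le e^{10\beta\ln n}\le1+20\beta\ln n$, and $x<n^{-10}$ gives $x^{1-\beta}\le n^{-5}$.

Write $|z|=\sum_jz_j$. For $\ell\le n$, at most $n^2$ vectors $z\in\{0,1,2\}^\ell$ have $|z|\le2$.

\begin{lemma}\label{lem:onedim}
Let $\beta=1/(100\ln n)$, $\ell\le n$ and $b\in\{1,2\}$. On $\{0,1,2\}^\ell$, let $\kappa(z)$ be $1$ if $|z|=b$, be $1/2$ if $|z|<b$, and be $0$ otherwise. Then $\kappa$ is $(\beta,1+n^{-3})$-bounded.
\end{lemma}
\begin{proof}
Let $z^*$ be a most likely value of a product law $P$, and put $\eta=1-P(z^*)$. Two independent samples $\xi,\xi'$ differ with probability at least $\eta$. Form $\xi''$ by taking each coordinate from $\xi$ or $\xi'$ according to a fair coin. Then $\xi''$ also has law $P$. If $\xi_j\ne\xi'_j$, flipping coin $j$ changes $|\xi''|$. Hence $\Pr[|\xi''|\ne b]\ge\eta/2$, and so $\sum_z\kappa(z)P(z)\le1-\eta/4$.

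Apply \eqref{eq:big} to $P(z^*)$ and \eqref{eq:small} to the other values. We get
\[
\sum_z\kappa(z)P(z)^{1-\beta}\le1-\frac\eta4+\beta\eta+\frac\eta5+n^{-3},
\]
which is at most $1+n^{-3}$.
\end{proof}

\begin{lemma}\label{lem:star}
Let $|U|=m\le\min(s,n)$, $b:U\to\{1,2\}$ and $0\le\ell\le n$. Let $F$ be a random graph on $U$ with edge probability $p$, and let $Z_1,\dots,Z_\ell\in\{0,1,2\}^U$. Suppose that $F,Z_1,\dots,Z_\ell$ are independent, and that
\[
\Pr[Z_j=z]\le(1-\theta)^{|\mathrm{supp}\,z|}\quad\text{for all $j$ and $z$}.
\]
Then $b-\sum_jZ_j$ is the degree vector of a subgraph of $F$ with probability at most $3e^{-\gamma m}$, where $\gamma=\theta/(800\ln n)$.
\end{lemma}
\begin{proof}
Assume $m\ge1$. Put $\beta=1/(100\ln n)$ and $u_0=\beta\theta m/2$, and let $Q$ be the joint law of the $Z_j$. Only outcomes $z$ with $\sum_jz_j\le b$ matter. Call $v$ \emph{deficient} if the inequality is strict at $v$, and let $u(z)$ count the deficient nodes.

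Suppose $u(z)\le u_0$. Every node that is not deficient lies in the support of some $z_j$, so $Q(z)^\beta\le e^{-\beta\theta(m-u_0)}$. By Lemmas~\ref{lem:tensor} and~\ref{lem:onedim}, these outcomes have total probability at most
\begin{align*}
&e^{-\beta\theta(m-u_0)}\,2^{u_0}\sum_{z:\,\sum_j z_j\le b}Q(z)^{1-\beta}2^{-u(z)}\\
&\qquad\le e^{(-2+\beta+\ln2)u_0}(1+n^{-3})^m\le2e^{-u_0}.
\end{align*}

Now fix $z$ with $u=u(z)>u_0$. The deficient nodes must induce a subgraph of $F$ without isolated nodes. We use Finner's inequality \cite{Finner}: if events $A_1,\dots,A_u$ are determined by independent variables, each of which affects at most two events, then $\Pr[\bigcap A_i]\le\prod\Pr[A_i]^{1/2}$. It bounds the probability of having no isolated node by $e^{-g(u)/2}$, where
\[
g(u)=u(1-p)^u=u\theta^{u/s}.
\]
Since $g$ is log-concave, its minimum on $[u_0,m]$ is at an end. We have $g(m)\ge\theta m\ge u_0$. Also $u_0\le\theta s$, so $g(u_0)\ge u_0\theta^\theta\ge u_0/2$. This case thus contributes at most $e^{-u_0/4}$.

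The total is at most $3e^{-u_0/4}=3e^{-\gamma m}$.
\end{proof}

\textbf{Decoupling the machines.} Fix a silent strategy. Let $\mu$ be the law of $G$, and suppose that the success event $\cE$ has $\mu(\cE)=e^{-L}>0$. Put $\nu=\mu(\cdot\mid\cE)$. Entropy $\Ent$ and mutual information $I$ refer to $\nu$ and use natural logarithms.

The \emph{block} $X_{ij}=X_{ji}$ is the set of edges between $V_i$ and $V_j$. The block $X_{ii}$ is the set of edges inside $V_i$. Blocks are independent under $\mu$. Under $\nu$, let $C_{ij}\subseteq X_{ij}$ consist of the edges of the output 2-factor in that block.

For a family $\cF$ of blocks, let $D(\cF)$ be the relative entropy of its law under $\nu$ with respect to its law under $\mu$. Then $D$ is monotone, $D(\emptyset)=0$, and the family of all blocks has $D=L$. Write $D(\cF\mid\cW)=D(\cF\cup\cW)-D(\cW)$. Since $\mu$ is a product measure, disjoint families satisfy
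\begin{multline}\label{eq:mi}
D(\cF\cup\cF'\mid\cW)-D(\cF\mid\cW)-D(\cF'\mid\cW)\\=I(\cF;\cF'\mid\cW)\ge0.
\end{multline}
In particular, conditioning on more blocks can only increase the conditional relative entropy of another block. Expanding by the chain rule in a fixed order therefore gives the following form of Shearer's inequality (cf.\ \cite{GLSS}). If $\cF_1,\cF_2,\dots$ are disjoint from $\cW$ and each block lies in at most $r$ of them, then
\begin{equation}\label{eq:shearer}
\sum_aD(\cF_a\mid\cW)\le rL.
\end{equation}

For a set $S$ of machines, let $\cW_S$ be the family of blocks seen by a machine of $S$. Define
\[
\Phi(S)=\sum_{i<j;\ i,j\notin S}\Ent(C_{ij}\mid X_{ij},\cW_S).
\]

\begin{lemma}\label{lem:pin}
Choose $\tau$ uniformly in $[0,1]$, and put each machine in $S$ independently with probability $\tau$. Then $\E\,\Phi(S)\le2L$.
\end{lemma}
\begin{proof}
Let $h(S)=D(\cW_S)$. For distinct $i,j\notin S$, put
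\[
\Delta_{ij}(S)=h(S{+}i{+}j)-h(S{+}i)-h(S{+}j)+h(S).
\]
Let $\cW'=\cW_S\cup\{X_{ij}\}$. Let $\cF$ and $\cF'$ consist of the blocks outside $\cW'$ seen by $i$ and by $j$, respectively. These families are disjoint, so \eqref{eq:mi} gives
\[
I(\cF;\cF'\mid\cW')=\Delta_{ij}(S)+D(X_{ij}\mid\cW_S).
\]
Under $\nu$ both machines output $C_{ij}$. It is thus a function of $(\cF,\cW')$ and also of $(\cF',\cW')$, so the left side is at least $\Ent(C_{ij}\mid\cW')$. Summing, and using \eqref{eq:shearer} with $r=1$, yields
\[
\Phi(S)\le L+\sum_{i<j;\ i,j\notin S}\Delta_{ij}(S).
\]

Consider the polynomial $\varphi(\tau)=\E[h(S)\mid\tau]$. Differentiating the multilinear extension of $h$ twice gives
\[
\varphi''(\tau)=2\sum_{i<j}\E[\Delta_{ij}(S\setminus\{i,j\})\mid\tau].
\]
Given $\tau$, the event $i,j\notin S$ has probability $(1-\tau)^2$ and is independent of $S\setminus\{i,j\}$. Integrating by parts twice, with $\varphi(0)=0$, we obtain
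\begin{align*}
\E\sum_{i<j;\ i,j\notin S}\Delta_{ij}(S)&=\int_0^1\frac{(1-\tau)^2}2\varphi''(\tau)\,d\tau\\
&=\int_0^1\varphi(\tau)\,d\tau-\frac{\varphi'(0)}2.
\end{align*}
This is at most $L$, because $\varphi$ is nondecreasing and bounded by $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:silent}]
Fix $S$ and a machine $i\notin S$. Let $J$ be the set of the other machines outside $S$, and let $\cF_i$ consist of $X_{ii}$ and the blocks $X_{ij}$ with $j\in J$. For $v\in V_i$, let $b(v)$ count the neighbors of $v$ in the 2-factor whose home is outside $S$. Put $U_i=\{v\in V_i:b(v)>0\}$. The outputs of the machines in $S$ are determined by $\cW_S$. Hence so are $b$ and $U_i$.

Fix a value $w$ of $\cW_S$ with positive probability under $\nu$. We compare two laws for the tuple $(X_{ii},(X_{ij},C_{ij})_{j\in J})$. The first, $\nu_w$, is its law under $\nu(\cdot\mid w)$. The second, $Q_w$, draws the blocks independently from $\mu$. It then draws each $C_{ij}$ independently from $\nu(\cdot\mid X_{ij},w)$, taking $C_{ij}=\emptyset$ if this conditional law is undefined. Under $\nu_w$ all the $C_{ij}$ are functions of $\cF_i$, since machine $i$ outputs them. Therefore
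\begin{multline}\label{eq:kl}
\E_w\,\mathrm{KL}(\nu_w\|Q_w)\\=D(\cF_i\mid\cW_S)+\sum_{j\in J}\Ent(C_{ij}\mid X_{ij},\cW_S).
\end{multline}

Let $Z_j\in\{0,1,2\}^{U_i}$ list the degrees in $C_{ij}$ of the nodes of $U_i$. Under $Q_w$, the $Z_j$ and $G[U_i]$ are independent. Moreover, $Z_j=z$ forces every node in the support of $z$ to have a neighbor in $V_j$. This has probability at most $(1-\theta)^{|\mathrm{supp}\,z|}$, so Lemma~\ref{lem:star} applies.

The event that $b-\sum_jZ_j$ is the degree vector of a subgraph of $G[U_i]$ thus has probability at most $3e^{-\gamma|U_i|}$ under $Q_w$. Under $\nu_w$ it has probability one, as witnessed by $C_{ii}$. It follows that
\[
\mathrm{KL}(\nu_w\|Q_w)\ge\gamma|U_i|-\ln3.
\]
Sum \eqref{eq:kl} over $i\notin S$ and use \eqref{eq:shearer} with $r=2$:
\[
\gamma\,\E_\nu\sum_{i\notin S}|U_i|-k\ln3\le2L+2\Phi(S).
\]

Finally, choose $S$ as in Lemma~\ref{lem:pin}, independently of the graph. Take a node $v$ and one of its neighbors in the 2-factor. If both homes avoid $S$, then $v$ is counted on the left. This happens with probability at least $\int_0^1(1-\tau)^2d\tau=1/3$. Hence $\gamma n/3-k\ln3\le6L$, which gives $L\ge\theta n/(14400\ln n)-k$.
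\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rounds}]
(a) Fix the coins. Each string defines a silent strategy, and we take a union bound.

(b) We may assume $\Lambda>1$. Then $k\le\sqrt n$, $\lambda\le\ln n$ and $p\le\ln n/\sqrt n$. By a Chernoff bound, whp all parts have size at most $s=(1+n^{-1/5})n/k$. For this $s$ we have $\theta=(1-o(1))e^{-\lambda}$. Fix such a partition, and coins, for which the success probability is at least $1/3$.

A $T$-round algorithm has at most $2^{(B+1)k^2T}$ transcripts. Each machine's output is determined by its input and the transcript. By (a),
\[
(B+1)k^2T\ln2+k+\ln3\ge\frac{\theta n}{15000\ln n},
\]
and the claim follows.
\end{proof}

\subsection{A Relaxed Output Requirement}

One might ask only that the \emph{union} of the outputs be the cycle. When $\lambda$ is small, this does not help.

\begin{theorem}\label{thm:relaxed}
There is a constant $c_1>0$ with the following property. Fix a partition into $k\le n$ parts of size at most $s$, where $sp\le c_1$. The union of the outputs of a silent strategy is a 2-factor of $G$ with probability at most $\exp(-c_1n/\ln^3n)$.

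Consequently, if $\lambda\le c_1/2$, a $k$-machine algorithm that meets this requirement with probability at least $1/2$ needs $\Omega(n/(k^2\log^4n))-1$ rounds.
\end{theorem}

\begin{lemma}\label{lem:pack}
Let $\beta=1/(1280\ln^3n)$ and $\ell\le n$. The indicator of $|z|\le2$ on $\{0,1\}^\ell$ is $(\beta,1+25\beta)$-bounded.
\end{lemma}
\begin{proof}
Order the coordinates of a product law $P$ so that their means satisfy $q_1\ge q_2\ge\cdots$. Let $\eta$ be the probability that some coordinate after the second equals one. In each residue class of indices modulo $3$, the means sum to at least $q_3+q_6+\cdots\ge\eta/3$. So
\[
P(|z|\ge3)\ge(1-e^{-\eta/3})^3\ge\eta^3/64.
\]
Apply \eqref{eq:big} to the at most four vectors supported on the first two coordinates, and \eqref{eq:small} to the others. This gives
\[
\sum_{|z|\le2}P(z)^{1-\beta}\le1-\frac{\eta^3}{64}+4\beta+20\beta\eta\ln n+n^{-3}.
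\]
The term $20\beta\eta\ln n$ is at most $20\beta$ if $\eta\le1/\ln n$, and at most $\eta^3/64$ otherwise. Also $n^{-3}\le\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relaxed}]
On success, charge each of the $n$ edges of the 2-factor to a machine that outputs it. Call an edge \emph{internal} if its ends have the same home. Any other edge is \emph{visible} if it is charged to the home of one of its ends, and \emph{blind} if not. One of these three classes has at least $n/3$ edges. The probability that $G$ has $n/3$ internal edges is at most $(3e\,sp/2)^{n/3}$, which is at most $e^{-n}$ for small $c_1$.

For a set $A$ of machines, let $W$ be the set of nodes with homes outside $A$. For $i\in A$, let $Z_i\subseteq W$ consist of the nodes joined to $V_i$ by an edge of $G$ that machine $i$ outputs. Define two events.
\begin{itemize}
\item $\cE_A'$: the machines of $A$ output at least $n/48$ distinct pairs inside $W$, and all these pairs are edges.
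\item $\cE_A''$: $\sum_i|Z_i|\ge n/96$, and no node is in three sets $Z_i$.
\end{itemize}

Suppose the strategy succeeds and the blind or the visible class has $n/3$ edges. Choose $A$ uniformly. Say that an edge of this class is \emph{caught} if the machine charged with it is in $A$ and its ends outside that machine are in $W$. Each edge is caught with probability at least $1/8$. The number caught is at most $n$ and has mean at least $n/24$. It is therefore at least $n/48$ with probability at least $1/48$. When this happens, $\cE'_A$ holds in the blind case. In the visible case $\cE''_A$ holds, because all degrees are two. So the success probability is at most
\[
e^{-n}+48\max_A\big(\Pr[\cE'_A]+\Pr[\cE''_A]\big).
\]

The machines of $A$ see no pair inside $W$. Hence $\Pr[\cE'_A]\le p^{n/48}\le c_1^{n/48}$.

For $\cE_A''$, condition on all edges with no end in $W$. The sets $Z_i$ become independent, and $\Pr[Z_i=z]\le(sp)^{|z|}$. Their joint law $Q$ thus satisfies $Q(z)^\beta\le c_1^{\beta n/96}$ on $\cE''_A$, with $\beta$ as in Lemma~\ref{lem:pack}. Lemmas~\ref{lem:tensor} and~\ref{lem:pack} give
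\[
\Pr[\cE''_A]\le c_1^{\beta n/96}e^{25\beta n}\le e^{-\beta n}
\]
for small enough $c_1$. This proves the first claim.

The bound on rounds is trivial for $k>\sqrt n$. Otherwise all parts have size at most $2n/k$ whp, and we count transcripts as in Corollary~\ref{cor:rounds}.
\end{proof}

\section{Nearly Optimal Algorithms}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For $p\ge160\ln n/n$ and $2\le k\le n$, an HC of $G(n,p)$ can be found whp in $\tilde O(1+\Lambda)$ rounds of the $k$-machine model.
\end{theorem}

We use two algorithms. The first is for large parts and follows the plan of \cite{CFPP}: solve each part, then join the solutions. Our parts may be too small to be Hamiltonian, so each machine first hands a few badly connected nodes to other machines. The second algorithm works for all $k$. It builds a cycle cover and merges the cycles, in the spirit of the patching algorithms of Karp \cite{Karp} and Frieze \cite{Frieze}. Both rely on P\'osa's rotations \cite{Posa}, explored breadth-first as in \cite{BFF}.

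\subsection{The Rotation Procedure}

Call a graph $F$ a \emph{$t$-expander} if $|N(X)|\ge6|X|$ whenever $|X|\le t$. Let $P$ be a path on nodes of $F$ with first node $v_0$. Its edges need not lie in $F$. One edge $e^*$ of $P$ may be \emph{protected}.

Given a path $v_0\cdots y\,y'\cdots x$ and an edge $xy$ of $F$, the \emph{rotation} at $y$ deletes $yy'$ and produces the path $v_0\cdots y\,x\cdots y'$.

The procedure keeps a set $R$ of endpoints, and for each $x\in R$ a path $P_x$ on $V(P)$ from $v_0$ to $x$. Initially $R$ holds only the last node of $P$. The procedure stops if $|R|\ge t$ or some node of $R$ has an $F$-neighbor outside $P$. Otherwise it performs a \emph{stage}:
\begin{enumerate}
\item Call $y\in N(R)$ a \emph{pivot} if it has no $P$-neighbor in $R$ and is not an end of $e^*$.
\item For each pivot $y$, choose an $F$-neighbor $x\in R$ and rotate $P_x$ at $y$.
\item Add the resulting endpoints to $R$, keeping one path for each.
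\end{enumerate}

\begin{lemma}\label{lem:rot}
In a $t$-expander, each stage at least doubles $|R|$. The protected edge lies on every $P_x$.
\end{lemma}
\begin{proof}
A deleted edge contains the pivot, so it is not $e^*$. It also contains the new endpoint. Hence every edge of $P$ missing from $P_x$ has an end in $R$.

A pivot $y$ therefore keeps its $P$-edges in $P_x$, and it has the same degree in both paths. Its successor on $P_x$ is thus a $P$-neighbor of $y$, and so is not in $R$. Each new endpoint arises from at most two pivots. There are at least $6|R|-2|R|-2\ge2|R|$ pivots.
\end{proof}

\subsection{The Algorithm for $k\le\sqrt n$ and $\lambda\ge4\ln\ln n$}

\subsubsection{High-Level Description}
In this subsection put
\begin{gather*}
s=n/k,\qquad t=\lceil s/100\rceil,\\
r=\lceil\lambda^{14}e^{-\lambda}s+5\ln n\rceil,\qquad a=\min(k-1,\lceil\ln n\rceil).
\end{gather*}
Since $\lambda^{14}e^{-\lambda}\le e^{-\lambda/2}\le\ln^{-2}n$, we have $ra=o(s)$. Machines are numbered modulo $k$.

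Using its own coins, machine $i$ writes $G[V_i]$ as the union of independent random graphs $F_i$ and $F_i'$. Their edge probabilities are $p_1$ and $p_2=10^6/s$, where $(1-p_1)(1-p_2)=1-p$. Call $X\subseteq V_i$ \emph{poor} if $|N(X)|\le13|X|$ in $F_i$. The \emph{Migration Algorithm} is as follows.

\begin{enumerate}
\item Machine $i$ chooses a largest poor set $E_i$ of size less than $r$. Its \emph{core} is $K_i=V_i\setminus E_i$.
\item Number the nodes of $E_i$ from $0$. Node number $x$ applies to the $a$ machines
\[
i+1+((xa+y)\bmod(k-1)),\qquad 0\le y<a.
\]
\item Each machine considers its applicants in order of name. It accepts an applicant that has at least $13$ unreserved neighbors in its core, and reserves $13$ of them for it.
\item Each node of $E_i$ becomes a \emph{guest} of one machine that accepted it. Let $U_j$ consist of $K_j$ and the guests of machine $j$.
\item Machine $i$ sends the set $A_i$ of its first $\lceil\ln n\rceil$ core nodes to machine $i-1$. It then picks an edge $y_ix_{i+1}$ with $y_i\in K_i\setminus A_i$ and $x_{i+1}\in A_{i+1}$, and informs machine $i+1$.
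\item Using the edges it knows, machine $i$ finds a path from $x_i$ to $y_i$ with node set $U_i$. It reports the two path neighbors of each guest to the guest's home.
\end{enumerate}
If all steps succeed, the paths and the edges $y_ix_{i+1}$ form an HC, and every machine knows its output.

\subsubsection{Analysis}

\begin{theorem}\label{thm:migrate}
If $p\ge160\ln n/n$, $2\le k\le\sqrt n$ and $\lambda\ge4\ln\ln n$, the Migration Algorithm succeeds whp. It takes $\tilde O(1+\Lambda)$ rounds and sends $\tilde O(k+ne^{-\lambda})$ bits.
\end{theorem}

Whp every part has size $(1\pm n^{-1/5})s$, and we fix such a partition. Deleting a maximal poorly expanding set is a standard way to obtain an expander. Here we need the sharp exponent in the size of that set.

\begin{lemma}\label{lem:core}
Whp, for every $i$, each $X\subseteq K_i$ with $|X|\le t$ has $|N(X)|\ge13|X|$ in $F_i[K_i]$.
\end{lemma}
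\begin{proof}
Put $m=|V_i|$ and $d=mp_1$, and note that $d\ge\lambda/2$ tends to infinity. A fixed set of size $x=\zeta m$, with $\zeta\le1/28$, is poor with probability at most
\[
\sum_{y\le13x}\binom my(xp_1)^y(1-p_1)^{x(m-14x)}.
\]
Also $\sum_{y\le13x}(dx)^y/y!\le d^{13x}e^x$. The expected number of poor sets of size $x$ is therefore at most
\[
\big[e^2\zeta^{-1}d^{13}e^{-d(1-14\zeta)}\big]^x.
\]
The bracket is log-convex in $\zeta$. It is at most $1/e$ at $\zeta_0=e^4d^{13}e^{-d}$ and at $1/28$, and hence between them.

If $\lambda\le\ln^2n$, then $d=\lambda+O(1)$, so $\zeta_0m\le r$. Otherwise $\zeta_0m<1\le r$. Also $2t\le m/28$. Since $r\ge5\ln n$, with probability $1-O(n^{-5})$ no poor set has size in $[r,2t]$.

If $X$ violated the lemma, then $E_i\cup X$ would be poor and larger than $E_i$. By the choice of $E_i$, its size would be at least $r$. But its size is at most $r+t\le2t$, a contradiction.
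\end{proof}

\begin{lemma}\label{lem:accept}
Steps 4 and 5 succeed whp.
\end{lemma}
\begin{proof}
Condition on the graphs $F_i$, which fix the cores. A machine receives at most one application for each pair $(x,y)$ in Step 2, hence at most $ra$ in all. So at least $s/2$ of its core nodes are unreserved at all times.

The edges from an applicant to this core have not been examined before its turn. By a Chernoff bound it is rejected with probability at most $e^{-\lambda/16}$. Different machines examine disjoint sets of pairs, so their decisions are independent. We have $a\lambda\ge80\ln n$, because $(k-1)\lambda\ge np/2$ and $\lambda\ge80$. Thus a node is rejected by all $a$ machines with probability at most $n^{-5}$.

Step 5 fails at a given machine with probability at most $(1-p)^{(s/2)\ln n}\le n^{-\lambda/2}$. A union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:path}
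If the conclusions of Lemmas~\ref{lem:core} and~\ref{lem:accept} hold, Step 6 succeeds whp.
\end{lemma}
\begin{proof}
Let $F$ be the graph on $U_i$ formed by $F_i[K_i]$ and the edges from guests to their reserved nodes. Suppose $X\subseteq U_i$ has size at most $t$, with $n_0$ core nodes and $n_1$ guests. Then $|N(X)|\ge13n_0$ and $|N(X)|\ge13n_1-n_0$. Averaging shows that $F$ is a $t$-expander. Add the protected edge $e^*=x_iy_i$, whether or not it is in $G$. It suffices to find an HC through $e^*$ in $F\cup F_i'[K_i]$.

We use the usual booster argument. Consider a supergraph of $F$ on $U_i$ without an HC through $e^*$. A \emph{booster} is a pair whose addition creates such a cycle or lengthens the longest path through $e^*$. We claim that there are at least $t^2/2$ boosters.

Let $P$ be a longest path through $e^*$. No rotated path can be extended, so Lemma~\ref{lem:rot} yields at least $t$ endpoints. Fix each of them in turn and rotate the other end. This gives at least $t^2/2$ pairs that close a cycle on $V(P)$ through $e^*$. There are three cases.
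\begin{itemize}
\item If $V(P)=U_i$, these pairs are boosters.
\item If an edge leaves $V(P)$ at a node $v$, they are again boosters. We can delete a cycle edge at $v$ other than $e^*$ and extend the resulting path.
\item Otherwise $U_i\setminus V(P)$ is nonempty and has no neighbors, so it has more than $t$ nodes. The at least $t^2$ pairs joining it to the endpoints are boosters.
\end{itemize}

Only $o(s^2)$ pairs contain a guest. So at least $t^2/3$ boosters lie inside $K_i$.

The graph $F_i'$ is independent of Steps 1--5. Reveal it as a union of $\lceil8s\rceil$ independent layers, each with edge probability at least $p_2/(9s)$. Until the cycle exists, each layer contains a current booster with conditional probability at least $1-\exp(-t^2p_2/(27s))\ge1/2$. At most $|U_i|\le2s$ boosters are needed. By a Chernoff bound, the failure probability is at most $e^{-s/2}$ for each machine.
\end{proof}

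\begin{proof}[Proof of Theorem~\ref{thm:migrate}]
The three lemmas give correctness. In Step 2 a link carries at most $\lceil ra/(k-1)\rceil$ applications in each direction. Each application causes $O(1)$ further messages on that link. Step 5 adds $O(\log n)$ messages per machine. So the algorithm takes $O(ra/k+\log n)$ rounds and sends $O(kra\log n)$ bits. Finally, $r=\tilde O(1+se^{-\lambda})$, since either $\lambda\le\ln^2n$ or $\lambda^{14}e^{-\lambda}s<1$.
\end{proof}

\subsection{The Algorithm for All $k$}

\subsubsection{High-Level Description}
Let $q=40\ln n/n$ and $t=\lfloor n/20\rfloor$. We extract from $G$ two independent random digraphs $\Gamma$ and $\Gamma'$. In each, every ordered pair, loops included, is an arc independently with probability $q$.

An unordered pair has four arc indicators. For an edge of $G$, the home of its smaller end sets them as follows. With probability $(1-(1-q)^4)/p$, which is at most one since $p\ge4q$, it draws them from their product law conditioned on not all being zero. Otherwise it sets them to zero. Non-edges get zeros, and each node samples its own loops. Let $F\subseteq G$ be the simple undirected graph underlying $\Gamma$.

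The \emph{Patching Algorithm} is as follows.
\begin{enumerate}
\item View $\Gamma$ as a bipartite graph between two copies of $V$, and find a perfect matching. This defines a permutation $\sigma$. Each cycle of $\sigma$, even one of length one or two, can be opened at any of its nodes to give a path of $G$.
\item Open one cycle to get a path $P$ with first node $v_0$.
\item Run the rotation procedure on $P$ in $F$, with no protected edge.
\item If some $x\in R$ has an $F$-neighbor $u$ outside $P$, take this pair. Otherwise let $u$ be the smallest node outside $P$, or $u=v_0$ if there is none, and take an arc $(u,x)$ of $\Gamma'$ with $x\in R$.
\item If $u=v_0$, output $P_x$ together with $xv_0$. Otherwise append to $P_x$ the cycle of $u$, opened at $u$. Call the result $P$ and return to Step 3.
\end{enumerate}

\subsubsection{Analysis}

\begin{theorem}\label{thm:patch}
For $p\ge160\ln n/n$ and $2\le k\le n$, the Patching Algorithm finds an HC whp in $\tilde O(1+n/k^2)$ rounds.
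\end{theorem}

Step 1 uses the following guarantee of the bipartite matching algorithm of Lotker, Patt-Shamir and Pettie \cite{LPP}, which implements the Hopcroft--Karp phases.

\begin{fact}\label{fact:lpp}
In an $n$-node bipartite network, a matching with no augmenting path of length at most $\ell$ can be computed whp in $\mathrm{poly}(\ell,\log n)$ CONGEST rounds.
\end{fact}

We run this algorithm with $\ell$ a large multiple of $\log n$. All $2n$ nodes get fresh random identifiers from $\{1,\dots,n^5\}$, and ports are ordered by these identifiers.

\begin{lemma}\label{lem:cover}
Whp, $F$ is a $t$-expander, Step 1 finds a perfect matching, and $\sigma$ has at most $5\ln n$ cycles.
\end{lemma}
\begin{proof}
Whp every set of $x\le t$ nodes on one side of the bipartite graph has at least $11x$ neighbors. Indeed, the failure probability is at most
\[
2\sum_{1\le x\le t}n^{12x}(1-q)^{x(n-11x)}\le2\sum_{x\ge1}n^{-6x}.
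\]
Then $|N(X)|\ge10|X|$ in $F$ whenever $|X|\le t$.

Suppose the computed matching leaves a left node $u$ and a right node $u'$ unmatched. Orient matching edges leftwards and all other edges rightwards. A breadth-first search from $u$ meets no unmatched right node within $\ell$ steps. So the number of left nodes reached grows by a factor of at least $11$ every two steps, until it is at least $t$. Within $O(\log n)$ steps, $u$ reaches at least $11t>n/2$ right nodes.

Symmetrically, more than $n/2$ left nodes reach $u'$ in $O(\log n)$ steps. They are all matched, and their mates reach $u'$ too. The two sets of right nodes intersect. This gives an augmenting path of length $O(\log n)$, a contradiction.

Condition on the identifiers being distinct and the matching being perfect. The whole experiment is invariant under permuting the right copy of $V$, so $\sigma$ is uniform. A uniform permutation satisfies $\E\,2^{\#\text{cycles}}=n+1$. Markov's inequality gives the last claim.
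\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:patch}]
\emph{Correctness.} The node set of $P$ is always a union of cycles of $\sigma$. So there are at most $5\ln n$ iterations. When Step 4 turns to $\Gamma'$, we have $|R|\ge t$. No node plays the role of $u$ twice, so the $\Gamma'$-arcs leaving $u$ have not influenced any earlier choice. They all miss $R$ with probability at most $(1-q)^t=O(n^{-2})$.

\emph{Running time.} In a \emph{light step}, each node sends and receives $\mathrm{polylog}(n)$ bits, addressed by node name. Whp each machine is home to $O(n/k+\log n)$ nodes. Send every message through a random intermediate machine, as in \cite{VB}. By a Chernoff bound, a light step then takes $\tilde O(1+n/k^2)$ rounds whp. A global count or minimum, or a broadcast of $\mathrm{polylog}(n)$ bits, takes $\tilde O(1)$ rounds. We show that $\mathrm{polylog}(n)$ such operations suffice.

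Whp all degrees in $\Gamma$ and $\Gamma'$ are $O(\log n)$. Informing both ends of every arc is thus a light step, and so is each round of Fact~\ref{fact:lpp}. By pointer jumping along the permutations $\sigma^{2^j}$, each node learns the smallest name on its cycle and its distance to that node. This takes $O(\log n)$ light steps.

Each node of $P$ stores its position. It finds its $P$-neighbors in $O(1)$ light steps, by using the node named $i$ as a directory for position $i$. As observed in \cite{CFPP}, rotating an $h$-node path at position $j$ moves each position $i>j$ to $h+j+1-i$. So $x\in R$ can represent $P_x$ by its list of pivot positions. By Lemma~\ref{lem:rot} there are $O(\log n)$ stages, so these lists have length $O(\log n)$.

In a stage, each node of $R$ notifies its $P$-neighbors and sends its list to its $F$-neighbors. A pivot selects one list and computes the positions of itself and its $P$-neighbors on that path. It then sends the extended list to its successor. The stopping rule needs a global count and a global minimum. After Step 4 we broadcast the chosen list, together with the label and length of the cycle of $u$ and the position of $u$ on it. Every node can then compute its new position.
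\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $k\le\sqrt n$ and $\lambda\ge4\ln\ln n$, use Theorem~\ref{thm:migrate}. Otherwise $n/k^2\le1+\Lambda\ln^4n$, and Theorem~\ref{thm:patch} gives the bound.
\end{proof}

\section{Conclusion}\label{sec:conc}

For $p\ge160\ln n/n$, the cost of finding an HC of $G(n,p)$ on $k$ machines is governed by $ne^{-np/k}$. This is roughly the number of nodes with no neighbor on their own machine. Up to polylogarithmic factors and an additive polylogarithmic term, the optimal number of rounds is this quantity divided by the number of links.

Some questions remain. Our bounds differ by polylogarithmic factors, and our algorithms do not reach the sharp Hamiltonicity threshold. Under the relaxed output requirement we have a lower bound only when $\lambda$ is below a small constant. It would be interesting to know whether the exponent changes in that setting when $\lambda$ is large.

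\end{document}
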